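\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sqz}{\operatorname{sqz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\sspan}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{A tight squeeze: Counting unit distances\\in linear images of generic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many pairs of generic points in $\R^d$ can a linear map place at unit distance?
A parameter count suggests $\binom{d+1}{2}$, but we prove that the maximum is exactly $b\binom{d+2-b}{2}\sim\frac{2}{27}d^3$, where $b=\lceil d/3\rceil$, and we also find the exact maximum for maps of each rank.
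A map that comes close to the overall maximum must send about $d/3$ points to the same place, and when coincident points are counted once, the maximum drops to $(1+o(1))d^2$.
All of these values are attained by the optimizer of the SqueezeFit semidefinite program on open sets of two-class data.
\end{abstract}

\section{Introduction}

A convex program with generic input usually has few tight constraints.
For example, a hard-margin support vector machine trained on generic points in $\R^d$ has at most $d+1$ points on its margin, one for each variable.
In metric learning, however, the constraints come from \emph{pairs} of points.
Then $nd$ numbers determine on the order of $n^2$ constraints, which are far from generic even when the points are.
This suggests a basic question:
\begin{center}
\textit{How many distances between generic points can one linear map make equal?}
\end{center}

The question comes from \textbf{SqueezeFit}, a method of dimensionality reduction due to McWhirter, Mixon and Villar~\cite{MMV}.
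Its input is a margin $\Delta>0$ and data $\mathcal{D}=\{(x_i,y_i)\}_{i\in[n]}$, where $x_i\in\R^d$ carries the label $y_i$, and it solves
\begin{equation}
\text{minimize}\quad\tr M\quad\text{subject to}\quad
\|M^{1/2}(x_i-x_j)\|\geq\Delta~~\text{if }y_i\neq y_j,\quad 0\preceq M\preceq I.
\tag{$\sqz(\mathcal{D},\Delta)$}
\end{equation}
We call $\{i,j\}$ a \textbf{contact pair} of $M$ if $y_i\neq y_j$ and its constraint is tight.
Every dual certificate is supported on the contact pairs of the optimizer, and the differences $M^{1/2}(x_i-x_j)$ over these pairs are the \emph{contact vectors} of the squeezed data, on which the theory in~\cite{MMV} is built.

Our upper bounds need neither labels nor optimality.
For any $M\succeq0$, let $G(M)$ be the graph on $[n]$ in which $i$ and $j$ are adjacent when $\|M^{1/2}(x_i-x_j)\|=\Delta$.
A \textbf{pile} is a maximal set of indices whose points have the same image under $M^{1/2}$, and $\overline{G}(M)$ is the subgraph induced by one representative of each pile.
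Points are \textbf{generic} if their coordinates are algebraically independent over $\Q$, as happens almost surely under any joint density.

\begin{problem}[generic contact number]
\label{prob.main}
Over all $n$, all generic $x_1,\ldots,x_n\in\R^d$, and all $M\succeq0$, how many edges can $G(M)$ and $\overline{G}(M)$ have?
Does SqueezeFit produce that many contact pairs?
\end{problem}

Here $M$ is chosen after the points.
The positive semidefinite matrices of rank $r$ form a manifold of dimension $rd-\binom r2\leq\binom{d+1}{2}$, and with generic constraint matrices, this would bound the number of tight constraints (compare~\cite{AHO}).
That prediction turns out to be wrong by a factor of order $d$.
We prove that for $M$ of rank $r$, the maximum number of edges in $G(M)$ is exactly
\begin{equation}
\label{eq.Udr}
U(d,r):=\max_{1\leq b\leq d-r+1}~b\bigg(r(d-b+1)-\binom r2\bigg),
\end{equation}
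where $b$ ranges over integers.
For fixed $b$, the best rank is $r=d-b+1$, which gives $b\binom{d+2-b}{2}$.
Replacing $b$ by $b+1$ increases this quantity precisely when $3b<d$, and so the overall maximum is
\begin{equation}
\label{eq.Ud}
U(d):=\Big\lceil\frac d3\Big\rceil\binom{d+2-\lceil d/3\rceil}{2}=\Big(\frac{2}{27}+o(1)\Big)d^3.
\end{equation}
This exceeds the number of variables for every $d\geq4$; see Table~\ref{table}.
We also show that nearly attaining \eqref{eq.Ud} requires a pile of size $(\frac13+o(1))d$.
For $\overline{G}(M)$, the maximum is $(1+o(1))d^2$, which is still twice the number of variables.
SqueezeFit attains each of these values on an open set of data, so the degeneracy survives small perturbations of the points.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|rrrrrr|}
\hline
$d$&2&3&4&5&10&100\\\hline\hline
number of variables&3&6&10&15&55&5{,}050\\
exact maximum $U(d)$&3&6&12&20&112&77{,}452\\
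upper bound from~\cite{MMV}&15&48&120&255&3{,}135&25{,}512{,}600\\\hline
\end{tabular}
\end{center}
\caption{\label{table}The largest number of contact pairs for generic data in $\R^d$.}
\end{table}

The only previous bound we know of is Lemma~11 of~\cite{MMV}, which gives fewer than $(\binom{d+1}{2}+1)^2\sim d^4/4$ contact pairs; its authors remark that it is probably not tight.
Linear relations among the matrices $(x_i-x_j)(x_i-x_j)^\top$ are studied in rigidity theory through conics at infinity~\cite{CGT} and the affine edge measurement matroid~\cite{Garamvolgyi}, though not, to our knowledge, with this extremal question in mind.
Problem~\ref{prob.main} also mirrors the unit distance problem for typical norms~\cite{Matousek,ABS}, in which the norm is generic and the points are chosen afterwards.
Our examples adapt two known phenomena: data piling along a single direction~\cite{AhnM}, and Lenz's construction of unit distances between orthogonal circles (see~\cite{Swanepoel}).

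Section~\ref{sec.theory} proves a sharp bound on the number of unit distances in any configuration in terms of how far it is from being generic.
Section~\ref{sec.upper} derives the upper bounds for Problem~\ref{prob.main}, and Section~\ref{sec.examples} matches them with SqueezeFit optimizers.
Section~\ref{sec.discussion} lists some open questions.

\section{Label-free theory}
\label{sec.theory}

\subsection{The codimension of a configuration}

In this section, $\{p_v\}_{v\in V}$ is a finite family in $\R^r$, with repetitions allowed.
Its \textbf{unit distance graph} joins $u,v\in V$ when $\|p_u-p_v\|=1$.
For $S\subseteq V$, we write $\aff S$ for the affine hull of $\{p_v\}_{v\in S}$ and $\Q(S)$ for the field generated by the coordinates of these points.
As is common in rigidity theory, we measure degrees of freedom by transcendence degree.

\begin{definition}
The \textbf{codimension} of $S\subseteq V$ is $\codim S:=r|S|-\trdeg(\Q(S)/\Q)$.
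The \textbf{cost} of $v\notin S$ given $S$ is
\[
\kappa(v\,|\,S):=\codim(S\cup\{v\})-\codim S=r-\trdeg\big(\Q(S\cup\{v\})/\Q(S)\big).
\]
\end{definition}

Costs lie in $\{0,\ldots,r\}$ and can only grow with $S$.
In any ordering of $S$, the costs of the vertices given their predecessors sum to $\codim S$.
In particular, codimension is monotone.

\begin{lemma}
\label{lem.cost}
Suppose $v\notin S$ has neighbors $u_1,\ldots,u_j\in S$ such that the vectors $p_v-p_{u_i}$ are linearly independent.
\begin{itemize}
\item[(i)]
$\kappa(v\,|\,S)\geq j$.
\item[(ii)]
If $\{u_1,\ldots,u_j\}\subseteq T\subseteq S$ and $p_v\in\aff T$, then $\kappa(v\,|\,S)\geq j+r-\dim\aff T$.
\end{itemize}
\end{lemma}

\begin{proof}
In characteristic zero, the transcendence degree of $\Q(S\cup\{v\})$ over $\Q(S)$ is the dimension of the space of derivations of the larger field that vanish on the smaller.
Such a derivation $\delta$ is determined by the vector $\delta p_v$, which is orthogonal to $\nabla f(p_v)$ for every polynomial $f$ over $\Q(S)$ that vanishes at $p_v$.
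Hence $\kappa(v\,|\,S)$ is at least the rank of these gradients.
For (i), use the polynomials $\|p-p_{u_i}\|^2-1$.
For (ii), add the linear equations of $\aff T$.
Their gradients span the normal space of $\aff T$, while the first $j$ gradients are parallel to $\aff T$.
\end{proof}

The next lemma shows that a linear image of generic points has small codimension, no matter how many points there are.

\begin{lemma}
\label{lem.transfer}
Let $X=\{x_i\}_{i\in[n]}$ be generic in $\R^d$, let $\Delta>0$, and let $M\succeq0$ have rank $r\geq1$.
There exists $L\in\R^{r\times d}$ of rank $r$ such that the points $p_i:=Lx_i$ have unit distance graph $G(M)$ and codimension at most $rd-\binom r2$.
\end{lemma}

\begin{proof}
Write $M=\Delta^2L_0^\top L_0$ with $L_0\in\R^{r\times d}$.
Take a real skew-symmetric $r\times r$ matrix $A$ whose $\binom r2$ upper entries are algebraically independent over $\Q(X,L_0)$.
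Then $O:=(I-A)(I+A)^{-1}$ is orthogonal, and so $L:=OL_0$ gives the right graph.
Since $O=LL_0^\top(L_0L_0^\top)^{-1}$ and $A=(I-O)(I+O)^{-1}$, the entries of $L$ have transcendence degree at least $\binom r2$ over $\Q(X,L_0)$, and therefore over $\Q(X)$.
On the other hand, $L$ has an invertible $r\times r$ submatrix, and so $x_i$ is a rational function of $L$, $p_i$, and $d-r$ of the coordinates of $x_i$.
Thus,
\[
nd+\binom r2\leq\trdeg\big(\Q(X,L)/\Q\big)\leq\trdeg\big(\Q(p_1,\ldots,p_n)/\Q\big)+rd+n(d-r),
\]
which rearranges to the claim.
\end{proof}

\subsection{Unit distances versus codimension}

For $v\in V$, let $N[v]$ consist of $v$ and its neighbors, let $m_v$ be the degree of $v$, and put $\rho_v:=\dim\aff N[v]$.
Deleting $v$ removes $m_v$ edges and, by Lemma~\ref{lem.cost}(i), lowers the codimension by at least $\rho_v$.
The following lemma finds a vertex for which this exchange is favorable.

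\begin{lemma}
\label{lem.light}
Suppose $V$ is nonempty, has no isolated vertex, and has codimension $c$.
Then some $v\in V$ satisfies
\[
m_v\leq\sum_{j=c-\rho_v+1}^{c}\Big\lceil\frac{j}{2r}\Big\rceil.
\]
\end{lemma}

\begin{theorem}
\label{thm.mantel}
The unit distance graph of a configuration of codimension $c$ in $\R^r$ has at most
\[
\sum_{j=1}^{c}\Big\lceil\frac{j}{2r}\Big\rceil=\max_{b\geq1}~b\big(c-r(b-1)\big)
\]
edges, and this is sharp for all $r$ and $c$.
\end{theorem}

For $r=1$, an $n$-point configuration in generic translation has $c\leq n-1$, and we recover the bound $\lfloor n^2/4\rfloor$ of Mantel's theorem.
Our proof of Lemma~\ref{lem.light} is modeled on the classical proof of that theorem, which examines the neighborhoods of both ends of an edge.

\begin{proof}[Proof of Theorem~\ref{thm.mantel}]
Induct on $|V|$, deleting an isolated vertex if there is one, and otherwise the vertex from Lemma~\ref{lem.light}.
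To evaluate the sum, note that for every positive integer $B$,
\begin{equation}
\label{eq.sum}
\sum_{j=1}^c\min\Big\{\Big\lceil\frac j{2r}\Big\rceil,B\Big\}=\sum_{i=0}^{B-1}\max\{c-2ri,0\}=\max_{1\leq b\leq B}b\big(c-r(b-1)\big).
\end{equation}
For sharpness, take $b$ copies of a generic point, and then add $c-r(b-1)$ points of the unit sphere around it, each generic on that sphere given its predecessors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.light}]
If $m_v=\rho_v$ for some $v$, then we are done, since $c\geq\rho_v$ makes every summand positive.
So assume that $\ell_v:=m_v-\rho_v\geq1$ for all $v$.
It suffices to find a vertex with
\begin{equation}
\label{eq.goal}
\frac{m_v-1}{\rho_v}\leq\frac{c-1}{2r}.
\end{equation}
Indeed, since $\rho_v\leq2r$, this gives
\[
m_v=\sum_{i=0}^{\rho_v-1}\bigg(\Big\lfloor\frac{m_v-1-i}{\rho_v}\Big\rfloor+1\bigg)
\leq\sum_{i=0}^{\rho_v-1}\bigg(\Big\lfloor\frac{c-1-i}{2r}\Big\rfloor+1\bigg)
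=\sum_{i=0}^{\rho_v-1}\Big\lceil\frac{c-i}{2r}\Big\rceil.
\]

We first choose an edge.
For nonempty $S\subseteq V$, let $\Lambda(S)$ be the space of $\lambda\in\R^V$ supported on $S$ with $\sum_w\lambda_w=0$ and $\sum_w\lambda_wp_w=0$.
Then $\dim\Lambda(S)=|S|-1-\dim\aff S$, and so $\dim\Lambda(N[v])=\ell_v$.
We claim that $\Lambda(N[u])\neq\Lambda(N[v])$ for some edge $uv$.
Otherwise, $\Lambda(N[w])$ is the same for all $w$ in a connected component.
A nonzero member of this space has support $T$ satisfying $T\subseteq N[w]$ for every $w\in T$.
Then $T$ is a clique, so its points form a regular simplex and are affinely independent, a contradiction.

Fix such an edge, and put
\[
C:=N[u]\cap N[v],\qquad\tau:=\dim\aff C,\qquad t:=\dim\Lambda(C).
\]
Since $\Lambda(C)=\Lambda(N[u])\cap\Lambda(N[v])$, we may assume that $\ell_u\geq t$ and $\ell_v>t$.
We now order $N[u]\cup N[v]$ and bound the costs by Lemma~\ref{lem.cost}.
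\begin{itemize}
\item
Start with $u$ and $v$, of total cost at least $1$.
\item
Every other member of $C$ forms an equilateral triangle with $u$ and $v$.
List $\tau-1$ of them that complete an affine basis of $\aff C$, each of cost at least $2$.
Then list the remaining $t$, each of cost at least $r-\tau+2$.
\item
For each $w\in\{u,v\}$, list $\rho_w-\tau$ members of $N[w]\setminus C$ that complete an affine basis of $\aff N[w]$, each of cost at least $1$.
Then list the remaining $\ell_w-t$, each of cost at least $r-\rho_w+1$.
\end{itemize}
Adding these up gives
\begin{equation}
\label{eq.doublestar}
c\geq\rho_u+\rho_v-1+t(r-\tau+2)+\sum_{w\in\{u,v\}}(\ell_w-t)(r-\rho_w+1).
\end{equation}
We have $(\rho_w-1)(r-\rho_w)\geq0$.
If $t\geq1$, then $C$ contains an equilateral triangle, and so also $(\tau-2)(r-\tau)\geq0$.
Equivalently,
\begin{equation}
\label{eq.convex}
r-\rho_w+1\geq\frac r{\rho_w},\qquad\text{and}\qquad r-\tau+2\geq\frac{2r}\tau\quad\text{if }t\geq1.
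\end{equation}
Recall also that $\tau\leq\min\{\rho_u,\rho_v\}$.

Suppose $\ell_u>t$.
In \eqref{eq.doublestar}, keep one copy of $r-\rho_w+1$ for each $w$, and apply \eqref{eq.convex} to the other copies and to $t(r-\tau+2)$:
\[
c\geq-1+\sum_{w\in\{u,v\}}\Big(r+1+(\ell_w-1)\frac r{\rho_w}\Big)=1+r\cdot\frac{m_u-1}{\rho_u}+r\cdot\frac{m_v-1}{\rho_v}.
\]
Then $u$ or $v$ satisfies \eqref{eq.goal}.
Otherwise, $\ell_u=t\geq1$.
This time, keep one copy of $r-\rho_v+1$ and one copy of $r-\tau+2$:
\[
c\geq\rho_u+r+(r-\tau+2)+(\ell_u-1)\frac{2r}{\rho_u}\geq2+2r\cdot\frac{m_u-1}{\rho_u}.
\]
Then $u$ satisfies \eqref{eq.goal}.
\end{proof}

\section{Contact bounds for generic data}
\label{sec.upper}

Throughout this section, $\{x_i\}_{i\in[n]}$ is generic in $\R^d$, $\Delta>0$ is arbitrary, $M\succeq0$ has rank $r\geq1$, and $p_i=Lx_i$ is as in Lemma~\ref{lem.transfer}.
We write $e(\cdot)$ for the number of edges.
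For fixed $n$, the data for which one of the bounds below fails for some $(M,\Delta)$ form a semialgebraic set with no generic point, and hence with empty interior.
So the bounds also hold on an open dense set of data, which is the notion of genericity in~\cite{MMV}.

\begin{theorem}
\label{thm.exact}
$e(G(M))\leq U(d,r)$.
\end{theorem}

In particular, the parameter count is correct for invertible $M$, since $U(d,d)=\binom{d+1}{2}$.
A one-dimensional kernel already allows nearly twice as much, since $U(d,d-1)=d(d-1)$ for $d\geq3$.

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Put $B:=d-r+1$ and $a_j:=\min\{\lceil j/(2r)\rceil,B\}$.
We show by induction on $|S|$ that every $S\subseteq[n]$ of codimension $c$ spans at most $a_1+\cdots+a_c$ edges.
The theorem then follows from \eqref{eq.sum} and the bound
\begin{equation}
\label{eq.budget}
c\leq rd-\binom r2=\frac r2(2B+r-1)
\end{equation}
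from Lemma~\ref{lem.transfer}.
We may assume that $S$ is nonempty with no isolated vertex.
Computing $m_v$ and $\rho_v$ within $S$, we need a vertex with $m_v\leq a_{c-\rho_v+1}+\cdots+a_c$.
If $c\leq2rB$, then Lemma~\ref{lem.light} provides one.
If $c>2rB$, then all of these summands equal $B$, and \eqref{eq.budget} forces $r\geq2$.
In this case, suppose for a contradiction that $m_v>B\rho_v$ for every $v\in S$.

If $\rho_v<r$, then the points $\{x_w\}_{w\in N[v]}$ lie in an affine subspace of dimension $d-r+\rho_v<d$.
Any $d+1$ generic points are affinely independent, and so $m_v\leq d-r+\rho_v\leq B\rho_v$.
Hence $\rho_v=r$ for every $v$, and then $|S|\geq Br+2$.
Now sum the costs along some ordering of $S$, and again along its reverse.
Each neighbor of $v$ precedes $v$ in one of the two orderings, so by Lemma~\ref{lem.cost}(i), the two costs of $v$ add up to at least $\rho_v=r$.
Thus $2c\geq r(Br+2)$.
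This contradicts \eqref{eq.budget}, since $(Br+2)-(2B+r-1)=(B-1)(r-2)+1>0$.
\end{proof}

Next, we count each pile once.
Here we need more than codimension, and we draw on a theorem from scene analysis.
For $J\subseteq F\times V$, let $F(J)$ and $V(J)$ denote the two projections of $J$.

\begin{theorem}[Whiteley~\cite{Whiteley}]
\label{thm.whiteley}
Let $F$ and $V$ be finite sets, let $\{x_v\}_{v\in V}$ be generic in $\R^d$, and let $J\subseteq F\times V$.
Consider the linear equations $\phi_u(x_v)=h_v$ for $(u,v)\in J$, in unknown affine functions $\phi_u\colon\R^d\to\R$ and unknown numbers $h_v$.
These equations are linearly independent if and only if every nonempty $J'\subseteq J$ satisfies
\begin{equation}
\label{eq.whiteley}
|J'|\leq|V(J')|+(d+1)\big(|F(J')|-1\big).
\end{equation}
\end{theorem}

We use this through the following lemma, whose proof is at the end of the section.

\begin{lemma}
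\label{lem.forest}
The edges of $\overline{G}(M)$ can be partitioned into a forest $P$ and a graph $H$ of maximum degree at most $d+2$.
\end{lemma}

\begin{theorem}
\label{thm.distinct}
With $h:=(r+1)/2$, it holds that
\[
e(\overline{G}(M))\leq\frac{r}{r+1}(d+4+h)(d+1-h)<d(d+5).
\]
\end{theorem}

For a SqueezeFit optimizer, this says that the squeezed data has fewer than $d(d+5)$ contact vectors up to sign.
The idea of the proof is that an edge either adds to the cost of its later endpoint, or else its two endpoints are expensive together.

\begin{proof}[Proof of Theorem~\ref{thm.distinct}]
Let $V$ be the vertex set of $\overline{G}(M)$, so that the points $\{p_v\}_{v\in V}$ are distinct.
Root each tree of $P$, order $V$ so that parents precede children, and let $\kappa_v$ be the cost of $v$ given its predecessors.

Consider an edge $uv$ of $H$ with $u$ before $v$, and let $T$ be the set of $H$-neighbors of $v$ that precede $u$.
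Call $uv$ \emph{basic} if $p_u\notin\aff(T\cup\{v\})$.
By Lemma~\ref{lem.cost}(i), the number $\beta_v$ of basic edges with later endpoint $v$ is at most $\kappa_v$.
If $uv$ is not basic, then with $\rho:=\dim\aff(T\cup\{v\})$, the two parts of Lemma~\ref{lem.cost} give
\begin{equation}
\label{eq.nonbasic}
\kappa_u+\kappa_v\geq\kappa(u\,|\,T)+\kappa(v\,|\,T\cup\{u\})=\kappa(v\,|\,T)+\kappa(u\,|\,T\cup\{v\})\geq\rho+(r-\rho+1)=2h.
\end{equation}

We now charge the edges to the vertices.
Put
\[
\mu:=\frac{d+4}{r+1}-\frac12>\frac12,\qquad w_0(s):=\frac{\mu s-1}{d+2-s}=\frac{\mu(d+2)-1}{d+2-s}-\mu.
\]
On $[0,r]$, the function $w_0$ is increasing and convex, and $w_0(h)=\frac12$.
By \eqref{eq.nonbasic}, every nonbasic edge $uv$ of $H$ satisfies $w_0(\kappa_u)+w_0(\kappa_v)\geq1$.
This inequality persists when $w_0$ is replaced by its truncation $w:=\min\{1,\max\{0,w_0\}\}$.
Charge $1$ to the later endpoint of each edge of $P$ and of each basic edge.
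For each nonbasic edge of $H$, charge $w(\kappa_v)$ to each endpoint $v$.
The total charge is at least $e(\overline{G}(M))$, and we claim that $v$ receives at most $(1+\mu)\kappa_v$.

If $w_0(\kappa_v)\geq0$, then using $\beta_v\leq\kappa_v$ and $w\leq1$, the charge to $v$ is at most
\[
1+\beta_v+w(\kappa_v)(d+2-\beta_v)\leq1+\kappa_v+w(\kappa_v)(d+2-\kappa_v)\leq(1+\mu)\kappa_v.
\]
If $w_0(\kappa_v)<0$, then $\kappa_v<1/\mu<2$, and the charge is at most the number of earlier neighbors of $v$.
When $\kappa_v=0$, there are none.
When $\kappa_v=1$, we have $\mu<1$, and so $r\geq2$.
Two earlier neighbors would lie in either independent or opposite directions from $p_v$, and Lemma~\ref{lem.cost} would give $\kappa_v\geq2$ or $\kappa_v\geq r$, respectively.
So there is at most one, and the claim holds.

Finally, $\sum_v\kappa_v\leq rd-\binom r2=r(d+1-h)$ and $1+\mu=(d+4+h)/(r+1)$, which gives the first inequality.
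The second holds since $(d+4+h)(d+1-h)=d^2+5d+4-3h-h^2$ and $h\geq1$.
\end{proof}

The gap between Theorems~\ref{thm.exact} and~\ref{thm.distinct} is accounted for by the size of the largest pile.

\begin{theorem}
\label{thm.pile}
If the largest pile has size $b$, then
\[
e(G(M))\leq b\binom{d+2-b}{2}+4d(d+2).
\]
\end{theorem}

The first term is attained for every $b\in[d]$ by Theorem~\ref{thm.pile example} below.
Since $s(1-s)^2/2$ has its unique maximum on $[0,1]$ at $s=1/3$, any $M$ with $(\frac2{27}-o(1))d^3$ contact pairs must send $(\frac13+o(1))d$ of the data points to exactly the same place.

\begin{proof}[Proof of Theorem~\ref{thm.pile}]
A pile lies in a translate of $\ker M\neq\R^d$, and so $b\leq d$.
Let the pile represented by $v\in V$ have size $1+\eta_v$, and put $\eta:=\sum_v\eta_v\geq b-1$.
Each repeated point costs $r$, and so $\codim V+r\eta\leq rd-\binom r2$.
In particular, $\eta\leq d$.
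Every nonroot vertex of $P$ has positive cost in the ordering above, so with $q:=d-b+1$,
\[
e(P)\leq\codim V\leq rq-\binom r2=\binom{q+1}2-\frac{(q-r)(q-r+1)}{2}\leq\binom{q+1}{2}.
\]
An edge $uv$ of $\overline{G}(M)$ represents $(1+\eta_u)(1+\eta_v)$ edges of $G(M)$.
Bounding the pile of each parent by $b$, we see that $P$ represents at most $b(e(P)+\eta)\leq b\binom{q+1}2+d^2$ edges.
Expanding the product, we see that $H$ represents at most $e(H)+(d+2)\eta+\eta^2/2\leq\frac52d^2+7d$ edges, by Theorem~\ref{thm.distinct}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.forest}]
We use the classical lifting of spheres to hyperplanes.
For vertices $u,v$ of $\overline{G}(M)$, put
\[
\phi_u(x):=2\langle p_u,Lx\rangle-\|p_u\|^2,\qquad h_v:=\|p_v\|^2-1.
\]
The $\phi_u$ are distinct, since $L$ is onto and the $p_u$ are distinct.
Let $J$ be the set of ordered pairs of adjacent vertices.
Then $\phi_u(x_v)=\|p_v\|^2-\|p_u-p_v\|^2=h_v$ for every $(u,v)\in J$.

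We claim that every nonempty $J'\subseteq J$ satisfies \eqref{eq.whiteley}.
Otherwise, take a minimal violator $J'$ and delete one pair.
By Theorem~\ref{thm.whiteley}, this leaves at least $|V(J')|+(d+1)(|F(J')|-1)$ independent equations in $|V(J')|+(d+1)|F(J')|$ unknowns.
The solution space then has dimension at most $d+1$, so it consists of the solutions in which all of the affine functions coincide.
Our $\phi_u$ are distinct, and so $|F(J')|=1$.
But then $|J'|=|V(J')|$, and $J'$ is not a violator.

Give every vertex one red token and $d+1$ blue tokens.
By the claim and Hall's theorem, we may assign distinct tokens to the members of $J$ so that $(u,v)$ receives either the red token of $v$ or a blue token of $u$.
Mark the edge $uv$ if $(u,v)$ or $(v,u)$ receives a red token.
Every vertex meets at most $d+1$ unmarked edges.
Every component of the marked graph has at most as many edges as vertices, and hence at most one cycle.
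Unmark one edge of each such cycle.
These edges form a matching, so we may take $P$ and $H$ to be the marked and unmarked edges.
\end{proof}

\section{Extremal examples}
\label{sec.examples}

\subsection{Promoting a metric to an optimizer}

Our examples start from a convenient metric, and then change coordinates so that SqueezeFit selects it.
Fix the labels, and for $X=\{x_i\}_{i\in[n]}$ and a pair $\alpha=\{i,j\}$ with $i<j$, write $z_\alpha(X):=x_i-x_j$.

\begin{lemma}
\label{lem.promote}
Suppose $M_0\succeq0$ satisfies $z_\alpha(X_0)^\top M_0z_\alpha(X_0)\geq1$ for every differently labeled pair $\alpha$, and let $E$ be the set of such pairs with equality.
Assume the following:
\begin{itemize}
\item[(a)]
On a neighborhood of $X_0$, there is a continuous map $X\mapsto M(X)\succeq0$ with values of constant rank such that $M(X_0)=M_0$ and $z_\alpha(X)^\top M(X)z_\alpha(X)=1$ for all $\alpha\in E$.
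\item[(b)]
No nonzero quadratic form vanishes on $\{z_\alpha(X_0)\}_{\alpha\in E}\cup\ker M_0$.
\end{itemize}
Then for every $\Delta>0$, there is an invertible matrix $A$ such that for all $X$ near $X_0$, the unique optimizer of $\sqz(\{(Ax_i,y_i)\}_{i\in[n]},\Delta)$ is $\Delta^2A^{-\top}M(X)A^{-1}$, and its set of contact pairs is $E$.
\end{lemma}

\begin{proof}
Let $\Pi_X$ denote orthogonal projection onto $\ker M(X)$, which is continuous in $X$ by (a).
For $\gamma\in\R^E$ and symmetric $S$, define
\[
\Psi_X(\gamma,S):=\sum_{\alpha\in E}\gamma_\alpha z_\alpha(X)z_\alpha(X)^\top+\Pi_XS\Pi_X.
\]
By (b), $\Psi_{X_0}$ maps onto the symmetric matrices, and $C:=\Psi_{X_0}(\mathbf{1},I)$ is positive definite.
For $X$ near $X_0$, the map $\Psi_X$ is still onto, with a right inverse that is continuous in $X$.
Hence $C=\Psi_X(\gamma,S)$ for some $\gamma>0$ and $S\succ0$.
Also, the differently labeled pairs outside of $E$ still have length greater than $1$ under $M(X)$.

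Any $N\succeq0$ that gives all differently labeled pairs length at least $1$ satisfies
\[
\tr(CN)=\sum_{\alpha\in E}\gamma_\alpha z_\alpha(X)^\top Nz_\alpha(X)+\tr(S\Pi_XN\Pi_X)\geq\sum_{\alpha\in E}\gamma_\alpha=\tr(CM(X)).
\]
Equality forces unit lengths on $E$ and $\Pi_XN\Pi_X=0$.
Then $N-M(X)$ is orthogonal to the range of $\Psi_X$, and so $N=M(X)$.
Now take $A:=\sigma C^{-1/2}$.
The substitution $N\mapsto\Delta^2A^{-\top}NA^{-1}$ turns the above constraints into the margin constraints for $\{Ax_i\}$, and the new matrix has trace $(\Delta/\sigma)^2\tr(CN)$.
For large $\sigma$, the minimizer is also $\preceq I$ throughout a neighborhood of $X_0$.
\end{proof}

\subsection{One large pile}

\begin{theorem}
\label{thm.pile example}
Let $\Delta>0$, $r\in[d]$ and $b\in[d-r+1]$.
There is a nonempty open set of two-class data in $\R^d$ on which SqueezeFit has a unique optimizer, this optimizer has rank $r$, one class forms a pile of size $b$, and there are exactly $b(r(d-b+1)-\binom r2)$ contact pairs.
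When $r=d-b+1$, all other piles are singletons.
\end{theorem}

Open sets contain generic data, and so Theorem~\ref{thm.exact} is sharp for every $d$ and $r$.
This establishes \eqref{eq.Udr} and \eqref{eq.Ud}.

\begin{proof}[Proof of Theorem~\ref{thm.pile example}]
Put $q:=d-b+1\geq r$, let $e_1,\ldots,e_d$ be the standard basis, and let $M_0$ be orthogonal projection onto $\sspan\{e_1,\ldots,e_r\}$.
The first class of $X_0$ consists of the $b$ points $0,e_{q+1},\ldots,e_d$.
The second consists of the $m:=rq-\binom r2$ points
\[
e_i\quad(i\leq r),\qquad\frac{e_i+e_j}{\sqrt2}\quad(i<j\leq r),\qquad e_i+e_l\quad(i\leq r<l\leq q).
\]
All $bm$ differently labeled pairs have unit length under $M_0$.
We verify the hypotheses of Lemma~\ref{lem.promote}.
A form as in (b) vanishes on $\sspan\{e_{r+1},\ldots,e_d\}$, on $e_i$ for $i\leq r$, and on one of $e_i\pm e_j$ whenever $i\leq r$ and $i<j\leq d$.
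It is therefore zero.

For (a), the first class is affinely independent, so we may return it to its original position by an affine change of coordinates that is smooth in $X$ and is the identity at $X_0$.
In these coordinates, we seek
\[
M(X)=[\,I_r~~Z~~0\,]^\top\,W\,[\,I_r~~Z~~0\,],
\]
where $W$ is $r\times r$ and positive definite, and $Z$ has columns indexed by $r<l\leq q$.
Such a matrix has rank $r$ and annihilates the first class.
It remains to give each point of the second class unit length, which is $m$ equations in the $m$ unknowns $(W,Z)$.
At $X_0$ and $(W,Z)=(I_r,0)$, their differentials are
\[
\dot W_{ii},\qquad\tfrac12(\dot W_{ii}+\dot W_{jj})+\dot W_{ij},\qquad\dot W_{ii}+2\dot Z_{il}.
\]
These are linearly independent, so the implicit function theorem gives (a).
Finally, when $r=q$, the second class has distinct images under $M_0$, and this persists near $X_0$.
\end{proof}

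\subsection{Two orthogonal spheres}

\begin{theorem}
\label{thm.lenz}
Let $\Delta>0$ and $d\geq10$.
There is a nonempty open set of two-class data in $\R^d$ on which SqueezeFit has a unique optimizer, every pile is a singleton, and the squeezed data has at least $(d-\sqrt{2d})^2$ contact vectors up to sign.
\end{theorem}

Together with Theorem~\ref{thm.distinct}, this shows that the maximum of $e(\overline{G}(M))$ is $(1+o(1))d^2$.

\begin{proof}[Proof of Theorem~\ref{thm.lenz}]
Put $s:=\lceil\sqrt{2d}\rceil$ and $a:=d-s+1>d-\sqrt{2d}$.
Since $d\geq10$, we have $2s\leq d$ and $s+1\leq a\leq\binom{s+1}2$.
In $\R^s$, take all of the $e_i$ and $a-s$ of the $e_i+e_j$ with $i<j$, and scale them to squared length $\frac12$.
The resulting vectors $\xi_1,\ldots,\xi_a$ affinely span $\R^s$, and the matrices $\xi_i\xi_i^\top$ are linearly independent.
Choose $\zeta_i\in\R^{d-2s}$ so that the points $(\xi_i,\zeta_i)$ form an affine basis of $\R^{d-s}$.
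In $\R^d=\R^s\times\R^s\times\R^{d-2s}$, assign
\[
u_i:=(\xi_i,0,\zeta_i)\quad\text{to the first class},\qquad v_j:=(0,\xi_j,\zeta_j)\quad\text{to the second class}.
\]
Their affine hulls are coordinate subspaces $T_1$ and $T_2$ with $T_1+T_2=\R^d$.
The projection $M_0:=\diag(I_s,I_s,0)$ maps the $a^2$ differences $u_i-v_j$ to unit vectors that are distinct up to sign.

We add a few points to determine the metric.
The matrices $Q=\diag(Q_1,Q_2,0)$ with $Q_1,Q_2$ symmetric form a space $\mathcal{B}$, and on this space,
\begin{equation}
\label{eq.split}
(u_i-v_j)^\top Q(u_i-v_j)=u_i^\top Qu_i+v_j^\top Qv_j.
\end{equation}
These $a^2$ functionals are spanned by the $2a-1$ with $i=1$ or $j=1$, which are linearly independent.
Let $\mathcal{B}_0\subseteq\mathcal{B}$ be their common kernel.
No nonzero quadratic form on $\R^{2s}$ vanishes on an open subset of the unit sphere.
So we may choose $\dim\mathcal{B}_0$ unit vectors $g_l\in\R^{2s}\times\{0\}$, as close as we like to $(\sqrt2\xi_1,0,0)$, such that the functionals $Q\mapsto g_l^\top Qg_l$ form a basis for the dual of $\mathcal{B}_0$.
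Add the points $u_1+g_l$ to the second class.
Under $M_0$, each is at distance $1$ from $u_1$ and at greater distance from every other $u_i$, since $\langle\xi_1,\xi_1-\xi_i\rangle>0$.
This defines $X_0$, whose points have distinct images under $M_0$.

We verify the hypotheses of Lemma~\ref{lem.promote}.
If a form $Q$ vanishes on every $u_i-v_j$, then $(u_i-u_1)^\top Q(v_j-v_1)=0$ for all $i,j$.
Hence $T_1$ and $T_2$ are $Q$-orthogonal, which means $Q\in\mathcal{B}$, and so $Q\in\mathcal{B}_0$.
If $Q$ also vanishes on every $g_l$, then $Q=0$.
This gives (b).

For $X$ near $X_0$, the affine hulls of the perturbed $u_i$ and of the perturbed $v_j$ are still transversal.
So we may return them to $T_1$ and $T_2$ by an affine change of coordinates that is continuous in $X$ and is the identity at $X_0$.
In these coordinates, we seek $M(X)\in\mathcal{B}$.
The identity \eqref{eq.split} still holds, and so it suffices to impose unit length on the $2a-1$ pairs with $i=1$ or $j=1$, and on the $\dim\mathcal{B}_0$ added pairs.
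This is a square linear system that is nonsingular at $X_0$.
Its solution is continuous in $X$, and its two blocks remain positive definite, which gives (a).
Distinctness of the image points, and of the $a^2$ contact vectors up to sign, persists near $X_0$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We determined how degenerate SqueezeFit can be on generic data, and we showed that any superquadratic number of contact pairs is due to points that the optimizer identifies exactly.
Several questions remain.

First, how often does this happen?
Our examples have positive probability under any everywhere positive density, but that probability may be very small.
It would be interesting to know the typical size of the largest pile for two Gaussian classes, particularly when one class is much smaller than the other.

Second, what is the next term in the maximum of $e(\overline{G}(M))$?
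Treating $r\leq d^{2/3}$ and $r>d^{2/3}$ separately in Theorem~\ref{thm.distinct} gives the upper bound $d^2-\Omega(d^{4/3})$, while Theorem~\ref{thm.lenz} gives the lower bound $d^2-O(d^{3/2})$.
We expect the latter to be the right order.

Finally, a rank-by-rank formula like \eqref{eq.Udr} is likely to be hard for $\overline{G}(M)$.
Every set of $d+1$ points in the plane is an affine image of generic points in $\R^d$.
Conversely, when $r=2$, Lemmas~\ref{lem.cost} and~\ref{lem.transfer} show that a spanning forest has fewer than $2d$ edges, so fewer than $4d$ vertices are nonisolated.
The case $r=2$ is therefore Erd\H{o}s's planar unit distance problem, up to a constant factor in the number of points.
Fixed $r\geq4$, where Lenz's construction is available, may be more tractable.

\begin{thebibliography}{WW}

\bibitem{AhnM}
J.\ Ahn, J.\ S.\ Marron,
The maximal data piling direction for discrimination,
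Biometrika 97 (2010) 254--259.

\bibitem{AHO}
F.\ Alizadeh, J.-P.\ A.\ Haeberly, M.\ L.\ Overton,
Complementarity and nondegeneracy in semidefinite programming,
Math.\ Program.\ 77 (1997) 111--128.

\bibitem{ABS}
N.\ Alon, M.\ Buci\'c, L.\ Sauermann,
Unit and distinct distances in typical norms,
arXiv:2302.09058

\bibitem{CGT}
R.\ Connelly, S.\ J.\ Gortler, L.\ Theran,
Affine rigidity and conics at infinity,
arXiv:1605.07911

\bibitem{Garamvolgyi}
D.\ Garamv\"olgyi,
Stress-linked pairs of vertices and the generic stress matroid,
arXiv:2308.16851

\bibitem{Matousek}
J.\ Matou\v{s}ek,
The number of unit distances is almost linear for most norms,
arXiv:1007.1095

\bibitem{MMV}
C.\ McWhirter, D.\ G.\ Mixon, S.\ Villar,
SqueezeFit:\ Label-aware dimensionality reduction by semidefinite programming,
arXiv:1812.02768

\bibitem{Swanepoel}
K.\ J.\ Swanepoel,
Unit distances and diameters in Euclidean spaces,
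arXiv:0707.0213

\bibitem{Whiteley}
W.\ Whiteley,
A matroid on hypergraphs, with applications in scene analysis and geometry,
Discrete Comput.\ Geom.\ 4 (1989) 75--95.

\end{thebibliography}
\end{document}
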